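# Faithful Smoothing of the Inner Level in Convex Bi-Level Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex bi-level problem with inner objective $f+h+g$ can be treated by replacing the nonsmooth term $h$ with a smooth approximation $h_\mu$. We ask for which $h$ this can be done without changing the answer. Call a smoothing *faithful* if, for all admissible $f$, $g$ and smooth strongly convex outer objectives, the smoothed bi-level solution tends to the true one as $\mu\to0$. We characterize the faithful smoothings, and the smoothable convex functions on $\mathbb R^d$ that have one. A *crease*, meaning a point of nondifferentiability inside a segment on which $h$ is affine, rules out every smoothing. For semialgebraic, and more generally definable, smoothable functions, this is the only obstruction when $d\le3$. A further obstruction appears when $d=4$, and we describe it exactly in every dimension. Finally, let $h$ be Lipschitz with a crease. Then $N$ steps of BiG-SAM with the Moreau envelope recover the true solution on all instances, as $\mu\to0$, if and only if $N\mu\to\infty$ and $N\mu^2$ stays bounded. No smoothing allows a larger range.

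**Keywords:** Bi-Level Optimization, Smoothing, Moreau Envelope, Sequential Averaging Method, Convex Extension, Definable Functions

## 1. Introduction

We study the simple bi-level problem whose outer level is

$$\min_{x\in X^*}\omega(x), \tag{OP}$$

where $\omega$ is strongly convex and $X^*$ is the solution set of the inner level

$$\min_{x\in\mathbb R^d}\{H(x):=f(x)+h(x)+g(x)\}. \tag{P}$$

All three functions are convex, $f$ is smooth, $h$ is real-valued, and $g$ may take the value $+\infty$.

For $h=0$, Sabach and Shtern [2] solved this problem by BiG-SAM, a form of Xu's viscosity method [3]. For single-level problems, Nesterov [4] and Beck and Teboulle [5] showed how to handle $h$ through a smooth approximation $h_\mu$. Xiaoyin and Yang [1] combined the two ideas. They run BiG-SAM with the inner level

$$\min_{x\in\mathbb R^d}\{H_\mu(x):=f(x)+h_\mu(x)+g(x)\} \tag{Q}$$

and reach inner accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ steps. Their return from (Q) to (OP) rests on Remark 2.1 of [1], which asserts that the solution set $X_\mu$ of (Q) equals $X^*$ for small $\mu$.

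That assertion can fail even in the limit. On $\mathbb R^2$, take

$$f(x)=-x_2/2,\qquad h(x)=|x_2|,\qquad g(x)=x_2^2/(2x_1)\ \text{ for }1\le x_1\le2,$$

with $g=+\infty$ elsewhere. Then $X^*=[1,2]\times\{0\}$. For the Moreau envelope of $h$, minimizing $H_\mu$ over $x_2$ gives $-\mu x_1/(8(\mu+x_1))$, so $X_\mu=\{(2,\mu/(\mu+2))\}$. With $\omega=\frac12\|\cdot\|^2$, the smoothed solutions tend to the *worst* point of $X^*$. One may blame the Moreau envelope and look for a better smoothing. This leads to our question: **which functions $h$ have a smoothing that gives the right bi-level solution for every $f$, $g$ and $\omega$?**

Earlier work on limits of smoothed solutions concerns given approximation schemes. Epi-convergence places their cluster points in $X^*$ [6], but it does not make every point of $X^*$ a limit. Viscosity and penalty schemes are known to select particular solutions [7] [8]. On the positive side, Li and Swetits [9] proved that in linear regression the set of Huber estimators tends to the whole set of $\ell_1$ estimators. More recently, Samakhoana and Grimmer [10] characterized the smoothings of a sublinear function with the least uniform error. Smoothing bias for the nuclear norm along matrix lines is studied in [11], and regularized composite lower levels in [12]. To our knowledge, the existence question above has not been considered.

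We answer it for all smoothable functions. The results are as follows.

1. A smoothing is faithful exactly when, at each point inside a segment on which $h$ is affine, its gradient is eventually *equal* to that of $h$ (Theorem 3.1). Hence no smoothing of the $\ell_1$ norm is faithful when $d\ge2$.
2. A smoothable $h$ has a faithful smoothing exactly when it satisfies a chain inequality over these points (Theorem 3.2).
3. For definable $h$, the condition says that no curve $(x(t),p(t))$ in the graph of $\partial h$ over these points has $p'\ne0$ and $\langle x',p'\rangle=0$. Faithfulness then costs an arbitrarily small loss in the smoothing constants. The condition reduces to the absence of creases when $d\le3$, but not when $d=4$ (Theorem 3.3 and Example 3.1).
4. For Lipschitz $h$ with a crease, we find the exact range of stopping times for which BiG-SAM with the Moreau envelope always finds the right solution (Theorem 4.1).

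Our construction builds on the convex $C^{1,1}$ interpolation formula of [13] [14] and on Rockafellar's chain potential [16, Theorem 24.8]. Azagra and Hajłasz [15] used such interpolation to match a convex function outside a set of small measure. Here no exceptional set is allowed, and the approximation error must be inversely proportional to the smoothness constant.

Section 2 gives the assumptions and basic lemmas. Section 3 contains the characterizations, and Section 4 treats BiG-SAM.

## 2. Motivation and Preliminaries

**Definition 2.1.** [1] [5] A *smoothing* of a convex function $h:\mathbb R^d\to\mathbb R$ with parameters $\alpha,\beta>0$ is a family $(h_\mu)_{\mu>0}$ of convex differentiable functions such that $\nabla h_\mu$ is $(\alpha/\mu)$-Lipschitz and $h_\mu\le h\le h_\mu+\beta\mu$. If one exists, $h$ is *$(\alpha,\beta)$-smoothable*.

For an $\ell$-Lipschitz $h$, the Moreau envelope $h_\mu(x)=\min_z\{h(z)+\|x-z\|^2/(2\mu)\}$ is a smoothing with parameters $(1,\ell^2/2)$. Throughout, $h$ is smoothable. An *instance* is a triple $(f,g,\omega)$ satisfying the following assumptions.

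**Assumption I.** The function $f$ is convex with $L_f$-Lipschitz gradient, $g$ is proper, lower semicontinuous and convex, and $H$ has bounded level sets.

**Assumption II.** The function $\omega$ is $\sigma$-strongly convex with $L_\omega$-Lipschitz gradient.

Write $H_{\rm opt}=\min H$. Let $x_{\rm op}$ and $x_\mu$ minimize $\omega$ over $X^*$ and $X_\mu$, respectively. Assumption I gives

$$H(y_k)\to H_{\rm opt}\quad\Longrightarrow\quad \operatorname{dist}(y_k,X^*)\to0. \tag{2.1}$$

We have $H\le H_{\rm opt}+\beta\mu$ on $X_\mu$. So the sets $X_\mu$, $\mu\le1$, are uniformly bounded, and their cluster points as $\mu\to0$ lie in $X^*$.

**Definition 2.2.** A smoothing is *faithful* if $x_\mu\to x_{\rm op}$ as $\mu\to0$ for every instance.

**Lemma 2.1.** Fix $f$ and $g$. Then $x_\mu\to x_{\rm op}$ for every $\omega$ if and only if $\operatorname{dist}(x,X_\mu)\to0$ for every $x\in X^*$.

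*Proof.* For necessity, take $\omega=\frac12\|\cdot-x\|^2$. For sufficiency, choose $u_\mu\in X_\mu$ tending to $x_{\rm op}$. Since $\omega(x_\mu)\le\omega(u_\mu)$, every cluster point of $x_\mu$ solves (OP). □

If $X^*$ contains a segment, each of the convex functions $f,h,g$ is affine on it, because their sum is constant. This suggests the next definition.

**Definition 2.3.** The *ruled set* $R$ of $h$ consists of the points $x$ such that $h$ is affine on $[x-e,x+e]$ for some $e\ne0$. A *crease* is a point of $R$ where $h$ is not differentiable. We put

$$\Gamma=\{(x,p):x\in R,\ p\in\partial h(x)\}.$$

For $(x,p)\in\Gamma$, the function $h-\langle p,\cdot\rangle$ attains its minimum on all of $[x-e,x+e]$.

Let $h^*$ be the conjugate of $h$, and set

$$D(x,q)=h(x)+h^*(q)-\langle x,q\rangle .$$

This function is nonnegative and lower semicontinuous, and it vanishes exactly when $q\in\partial h(x)$. If $p\in\partial h(x)$, then $D(y,p)=h(y)-h(x)-\langle p,y-x\rangle$.

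A proper closed convex function $\varphi$ is finite with $L$-Lipschitz gradient if and only if $\varphi^*$ is $(1/L)$-strongly convex. In that case [17, Theorem 18.15],

$$\tfrac12\|\nabla\varphi(y)-\nabla\varphi(x)\|^2\le L\big(\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\big), \tag{2.2}$$

$$\|\nabla\varphi(y)-\nabla\varphi(x)\|^2\le L\langle\nabla\varphi(y)-\nabla\varphi(x),y-x\rangle. \tag{2.3}$$

**Lemma 2.2.** Let $h$ be $(1,\beta)$-smoothable and $p\in\partial h(x)$. Then, for all $q$ and all $\mu>0$,

$$\tfrac\mu2\|q-p\|^2\le D(x,q)+4\beta\mu .$$

*Proof.* The function $\varphi=h(x)+h_{2\mu}^*-\langle x,\cdot\rangle$ is $2\mu$-strongly convex, and $D(x,\cdot)\le\varphi\le D(x,\cdot)+2\beta\mu$. Hence

$$0\le\varphi\big(\tfrac{p+q}2\big)\le\tfrac12D(x,q)+2\beta\mu-\tfrac\mu4\|q-p\|^2 .\qquad\square$$

## 3. Faithful Smoothing for Bi-Level Optimization

### 3.1. Rigidity of Faithful Smoothings

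Faithfulness is a statement about limits, but it forces an exact identity.

**Theorem 3.1.** For a smoothing of $h$, the following are equivalent.

i) The smoothing is faithful.

ii) $x_\mu\to x_{\rm op}$ for every instance with $g=0$.

iii) For each $(x,p)\in\Gamma$, we have $\nabla h_\mu(x)=p$ for all sufficiently small $\mu$.

*Proof.* Clearly i) implies ii).

Assume ii). Translate so that $x=0$ and $h$ is affine on $[-e,e]$. Put $\rho=\|e\|$ and $a_\pm=\pm2e$. Let $\psi$ be a function on $[0,\infty)$ whose derivative is $t/\rho$ on $[0,\rho]$, is $1$ on $[\rho,3\rho]$, and is $t/\rho-2$ afterwards. Define

$$f_\pm(y)=\psi(\|y-a_\pm\|)+\frac{\langle a_\pm,y\rangle}{2\rho}-\langle p,y\rangle .$$

These functions are convex, have Lipschitz gradients and grow quadratically. The gradient of the sum of the first two terms vanishes exactly on $[-e,e]$. Since $h-\langle p,\cdot\rangle$ is minimal there, both inner problems have $X^*=[-e,e]$.

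The endpoints of this segment lie at distances $\rho$ and $3\rho$ from $a_\pm$. By Lemma 2.1 and convexity, for all small $\mu$ the two smoothed problems have solutions $y_\pm$ with $\|y_\pm-a_\pm\|=2\rho$. At these points $\nabla f_\pm(y_\pm)=y_\pm/(2\rho)-p$. Both points therefore solve

$$\nabla h_\mu(y)+\frac{y}{2\rho}=p .$$

The left side is strictly monotone, so $y_+=y_-$. The two spheres meet only at $0$. Thus $\nabla h_\mu(0)=p$, which is iii).

Assume iii), and fix an instance. If $X^*$ is a single point, (2.1) gives $x_\mu\to x_{\rm op}$. Otherwise let $x$ lie in the relative interior of $X^*$. Then $x\in R$, and some $p\in\partial h(x)$ satisfies $-p\in\partial(f+g)(x)$. By iii), $x\in X_\mu$ for small $\mu$. Such points are dense in $X^*$, so Lemma 2.1 gives i). □

**Corollary 3.1.** A function with a crease has no faithful smoothing. This applies to every norm that is nondifferentiable at a nonzero point, and to every nondifferentiable function $h(x)=\varphi(Ax-b)$ with $\ker A\ne\{0\}$.

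*Proof.* Condition iii) cannot hold for two subgradients at one point. In the two stated cases, $R=\mathbb R^d\setminus\{0\}$ and $R=\mathbb R^d$, respectively. □

This covers the $\ell_1$ and $\ell_\infty$ norms for $d\ge2$, the nuclear norm on matrices of size at least $2\times2$, and discrete total variation. For group norms, linear $f$ and linear constraints already defeat every smoothing, in contrast with the result of [9].

**Proposition 3.1.** Let $h(x,z)=\|x\|+|z|$ on $\mathbb R^2\times\mathbb R$. For every smoothing there is an instance, with $f$ linear and $g$ the indicator of a polyhedron, for which $x_\mu\not\to x_{\rm op}$.

*Proof.* Suppose not. Since $h_\mu$ is convex and $h_\mu\le h$, it is $1$-Lipschitz in $x$. For $c\in\{0,\frac12\}$, the function $\varphi(x)=\inf_z\{h_\mu(x,z)-cz\}$ is therefore finite, convex and $1$-Lipschitz.

For a unit vector $u$, let $u^\perp$ be its rotation by a right angle and let $C(u)=\arg\min(\varphi-\langle u,\cdot\rangle)$. The Lipschitz bound gives $C(u)+\mathbb R_+u\subset C(u)$. The sets $C(u)$ have disjoint interiors, so all but countably many have empty interior. On each of those, $\langle u^\perp,\cdot\rangle$ is constant. Fix $u$ with this property for both values of $c$ and all $\mu=1/j$, $j\in\mathbb N$.

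For $m=\pm1$, take $f=-\langle u,x\rangle-cz$ and let $g$ be the indicator of

$$\{1\le\langle u,x\rangle\le3,\ \ z=m\langle u^\perp,x\rangle\}.$$

Then $H$ has bounded level sets and $X^*=[u,3u]\times\{0\}$. By Lemma 2.1, for a small $\mu=1/j$ each of these four smoothed problems has a solution with $1<\langle u,x\rangle<3$. There, $\nabla h_\mu=(u-\nu mu^\perp,c+\nu)$ for some multiplier $\nu$. The Lipschitz bound forces $\nu=0$.

Fix $c$. The two solutions for $m=\pm1$ minimize $h_\mu-\langle(u,c),\cdot\rangle$, so their $x$-parts lie in $C(u)$. Their $z$-parts are consequently opposite. Their midpoint is a point $(x_c,0)$ at which the gradient is $(u,c)$. Applying (2.3) to $(x_0,0)$ and $(x_{1/2},0)$ gives $\frac14\le0$, a contradiction. □

By restriction to a subspace, the same conclusion holds for the nuclear norm on $3\times2$ matrices.

### 3.2. The General Criterion

For $E\subset\Gamma$ and $L>0$, define

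$$V_L(E)=\sup\sum_{i=1}^m\Big(\tfrac12\|p_i-p_{i-1}\|^2-L\,D(x_i,p_{i-1})\Big). \tag{3.1}$$

The supremum runs over all finite chains $(x_0,p_0),\dots,(x_m,p_m)$ in $E$. Empty sums are zero, and $V_L(\varnothing)=0$.

**Theorem 3.2.** An $(\alpha,\beta)$-smoothable function $h$ has a faithful smoothing if and only if there are sets $E_1\subset E_2\subset\cdots$ with union $\Gamma$, numbers $L_k>0$ and a constant $B<\infty$ such that

$$V_{L_k}(E_k)\le B\quad\text{for all }k. \tag{3.2}$$

In that case $h$ has a faithful smoothing with parameters $(\alpha,5\beta+B/\alpha)$. If the $E_k$ are compact and $B=0$, it has one with parameters $(\alpha,\beta+\varepsilon)$ for every $\varepsilon>0$.

*Proof.* Given a faithful smoothing with parameters $(\alpha',\beta')$, let

$$E_k=\{(x,p)\in\Gamma:\nabla h_\mu(x)=p\text{ for all }\mu\le1/k\}.$$

These sets increase to $\Gamma$ by Theorem 3.1. Put $\mu=1/k$ and $L_k=\alpha'/\mu$. By (2.2), the $i$-th term of (3.1) is at most

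$$L_k\big[(h_\mu-h)(x_i)-(h_\mu-h)(x_{i-1})\big].$$

The sum telescopes and gives (3.2) with $B=\alpha'\beta'$.

Conversely, assume (3.2). Rescaling $\mu$ turns the parameters $(\alpha,\beta)$ into $(1,\alpha\beta)$, so we may assume $\alpha=1$. Let $\tilde h_\mu$ be a smoothing with parameters $(1,\beta)$.

Fix $k$ and $\mu\le1/L_k$. For $(x,p)\in E_k$, let $w(x,p)$ be the supremum in (3.1), with $L=L_k$, over chains in $E_k$ that end at $(x,p)$. Then $0\le w\le B$. Appending $(y,q)\in E_k$ to a chain and using $\mu L_k\le1$ gives

$$\mu w(y,q)\ge\mu w(x,p)+\tfrac\mu2\|q-p\|^2-D(y,p). \tag{3.3}$$

Define

$$Q_{x,p}(\xi)=\langle x,\xi\rangle-h(x)+\tfrac\mu2\|\xi-p\|^2+\mu\big(\beta+B-w(x,p)\big),$$

$$\Phi=\max\Big\{\tilde h_\mu^*,\ \sup_{(x,p)\in E_k}Q_{x,p}\Big\},\qquad h_\mu=\Phi^* .$$

The function $\Phi$ is closed and $\mu$-strongly convex. For $\xi\in\operatorname{dom}h^*$,

$$Q_{x,p}(\xi)=h^*(\xi)+\Big[\tfrac\mu2\|\xi-p\|^2-D(x,\xi)\Big]+\mu\big(\beta+B-w(x,p)\big). \tag{3.4}$$

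By Lemma 2.2, the bracket is at most $4\beta\mu$. Together with $h^*\le\tilde h_\mu^*\le h^*+\beta\mu$, this gives $h^*\le\Phi\le h^*+(5\beta+B)\mu$. So $h_\mu$ satisfies Definition 2.1 with parameters $(1,5\beta+B)$.

Let $(x,p)\in E_k$. By (3.4),

$$Q_{x,p}(p)\ge h^*(p)+\beta\mu\ge\tilde h_\mu^*(p).$$

By (3.3) and (3.4), also $Q_{x,p}(p)\ge Q_{y,q}(p)$ for all $(y,q)\in E_k$. Thus the convex minorant $Q_{x,p}$ touches $\Phi$ at $p$. It follows that $x=\nabla Q_{x,p}(p)\in\partial\Phi(p)$, that is, $\nabla h_\mu(x)=p$.

Choose numbers $\nu_k\le1/L_k$ decreasing strictly to $0$. Use this construction with $E_k$ for $\mu\in(\nu_{k+1},\nu_k]$, and use $\tilde h_\mu$ for $\mu>\nu_1$. The resulting smoothing is faithful by Theorem 3.1.

Finally, let the $E_k$ be compact and $B=0$. By Corollary 3.1 there is no crease. Hence $D$ is positive on the compact set

$$\{(x,\xi):(x,p)\in E_k,\ \|\xi-p\|^2=2\varepsilon\},$$

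and so has a lower bound $\delta_k\in(0,\infty)$ there. By convexity, $D(x,\xi)\ge\delta_k$ whenever $\|\xi-p\|^2\ge2\varepsilon$. For such $\xi$, Lemma 2.2 with $\mu=1$ gives

$$\tfrac12\|\xi-p\|^2\le(1+4\beta/\delta_k)\,D(x,\xi).$$

If we also require $\nu_k\le(1+4\beta/\delta_k)^{-1}$, the bracket in (3.4) is at most $\varepsilon\mu$ for every $\xi$. This gives the parameters $(1,\beta+\varepsilon)$. □

### 3.3. The Criterion for Definable Functions

Here *definable* means definable in an o-minimal expansion of the real field. This includes semialgebraic functions and, by [19], the $\ell_r$ norms for real $r$. We use three facts from [18].

- A definable set splits into finitely many definable $C^3$ cells. The splitting can respect a given definable subset and make a given definable map $C^3$ on each cell. Each cell is the image of an open definable subset of some $\mathbb R^j$ under a definable $C^3$ embedding.
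- A definable family of nonempty sets has a definable selection.
- A definable subset of $\mathbb R^j$ with empty interior has dimension less than $j$.

**Definition 3.1.** A *null arc* is a $C^1$ curve $(x(t),p(t))$ in $\Gamma$, defined on an open interval, with $p'(t)\ne0$ and $\langle x'(t),p'(t)\rangle=0$ for all $t$.

A crease gives a $C^\infty$ null arc with $x$ constant.

Along any $C^1$ curve in $\Gamma$, the difference $h^*(p(s))-h^*(p(t))$ lies between $\langle x(t),p(s)-p(t)\rangle$ and $\langle x(s),p(s)-p(t)\rangle$. Therefore

$$\frac{d}{dt}h^*(p(t))=\langle x(t),p'(t)\rangle. \tag{3.5}$$

**Lemma 3.1.** A function with a null arc has no faithful smoothing.

*Proof.* For a faithful smoothing, the sets $T_k=\{t:\nabla h_{1/k}(x(t))=p(t)\}$ cover the interval. Some $T_k$ is uncountable, so it contains a non-isolated point $t$. Apply (2.3) to $x(t)$ and $x(s)$, divide by $(s-t)^2$, and let $s\to t$ within $T_k$. This gives $\|p'(t)\|^2\le\alpha k\langle x'(t),p'(t)\rangle=0$, a contradiction. □

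**Lemma 3.2.** Let $h$ be definable, with no null arc of class $C^3$. Then $\Gamma$ is an increasing union of compact sets $E_k$ such that, for some $L_k>0$,

$$\tfrac12\|q-p\|^2\le L_kD(x,q)\qquad\text{for all }(x,p),(y,q)\in E_k. \tag{3.6}$$

*Proof.* There is no crease, so $\Gamma$ is the graph of $\nabla h$ over $R$. This map is continuous on $R$ [16, Theorem 25.5]. The sets $R$ and $\Sigma=\nabla h(R)$ are definable, as is the restriction of $h^*$ to $\Sigma$.

*Step 1: patches.* A *patch* is a set $P=\pi(U)\subset\Sigma$, where $U\subset\mathbb R^j$ is open, $\pi$ is a definable $C^3$ embedding, and $h^*\circ\pi$ is $C^3$. Let $A(x,u)$ be the Hessian of $D(x,\pi(\cdot))$ at $u$. It is continuous in $(x,u)$. If $(x,\pi(u))\in\Gamma$, then $u$ minimizes $D(x,\pi(\cdot))$. Hence $A(x,u)\succeq0$ and

$$\nabla(h^*\circ\pi)(u)=\pi'(u)^Tx. \tag{3.7}$$

Let $U_0$ be the definable set of $u$ for which $A(x,u)$ is singular for some $x$ with $(x,\pi(u))\in\Gamma$. Call the patch *good* if $U_0=\varnothing$. Single points count as good.

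*Step 2: $U_0$ has empty interior.* Otherwise, definable selection and cell decomposition give an open set carrying $C^3$ maps $x(u)$ and $\xi(u)\ne0$ with

$$(x(u),\pi(u))\in\Gamma,\qquad A(x(u),u)\xi(u)=0.$$

Solve $u'=\xi(u)$ locally, and put $x(t)=x(u(t))$ and $p(t)=\pi(u(t))$. Differentiating (3.7) gives $\pi'(u)^Tx'=A(x,u)u'=0$. Thus $\langle x',p'\rangle=0$, while $p'=\pi'(u)\xi\ne0$. This is a $C^3$ null arc, contrary to the hypothesis.

*Step 3: decomposition.* Split $U$ into cells respecting $U_0$. The cells outside $U_0$ give good patches, because a positive definite Hessian at a critical point stays positive definite on submanifolds. The other cells give patches of smaller dimension. By induction on dimension, $\Sigma$ is a finite disjoint union of good patches.

Write each good patch $P$ as an increasing union of compact sets $K_{P,k}$. Write $R$, a finite union of cells, as an increasing union of compact sets $C_k$. The sets

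$$E_k=\Big\{(x,\nabla h(x)):x\in C_k,\ \nabla h(x)\in\bigcup\nolimits_PK_{P,k}\Big\}$$

are compact and increase to $\Gamma$.

*Step 4: the inequality.* Fix $k$, and suppose that (3.6) fails for every constant. Then there are $(x_i,p_i),(y_i,q_i)\in E_k$ with

$$D(x_i,q_i)<\|q_i-p_i\|^2/i .$$

Pass to a subsequence with $(x_i,p_i)\to(x,p)$ and $q_i\to q$. Lower semicontinuity gives $D(x,q)=0$, so $q=p$.

The finitely many compact sets $K_{P,k}$ are disjoint. So $p_i,q_i,p$ eventually lie in one patch, which is not a point because $p_i\neq q_i$. Write $p_i=\pi(u_i)$, $q_i=\pi(v_i)$ and $p=\pi(u)$.

The function $D(x_i,\pi(\cdot))$ and its gradient vanish at $u_i$. Its Hessian tends to $A(x,u)\succ0$, uniformly on $[u_i,v_i]$. For large $i$, Taylor's formula gives

$$D(x_i,q_i)\ge c\|v_i-u_i\|^2\ge c'\|q_i-p_i\|^2$$

with fixed $c,c'>0$. This is a contradiction. □

**Lemma 3.3.** If $d\le3$ and $h$ has a null arc of class $C^3$, then $h$ has a crease.

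*Proof.* Put $\varphi_t(s)=D(x(t),p(s))\ge0$. By (3.5), $\varphi_t'(s)=\langle x(s)-x(t),p'(s)\rangle$. So $\varphi_t$ is $C^3$, and $\varphi_t(t)=\varphi_t'(t)=\varphi_t''(t)=0$. Nonnegativity forces $\varphi_t'''(t)=0$. Equivalently,

$$(h^*\circ p)^{(i)}(t)=\langle x(t),p^{(i)}(t)\rangle,\qquad i=1,2,3. \tag{3.8}$$

Choose $e\ne0$ such that $h$ is affine on $[x(t)-e,x(t)+e]$. Then

$$0\le D(x(t)\pm e,p(s))=\varphi_t(s)\mp\langle e,p(s)-p(t)\rangle .$$

Hence $\langle e,p(s)-p(t)\rangle=o(|s-t|^3)$, so $p'(t),p''(t),p'''(t)$ are orthogonal to $e$. As $d\le3$, these vectors are linearly dependent for every $t$.

If $p'$ and $p''$ are independent somewhere, then $p'''=ap'+bp''$ on an interval. Otherwise $p''=ap'$. In both cases the coefficients are continuous. By (3.8), $h^*\circ p$ satisfies the same linear equation. So does $\varphi_{t_0}$, for a fixed $t_0$ in the interval.

The initial data of $\varphi_{t_0}$ at $t_0$ vanish, and hence $\varphi_{t_0}\equiv0$. The nonconstant curve $p$ therefore lies in $\partial h(x(t_0))$ on this interval, and $x(t_0)$ is a crease. □

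**Theorem 3.3.** Let $h$ be definable and $(\alpha,\beta)$-smoothable. The following are equivalent.

i) $h$ has a faithful smoothing.

ii) $h$ has no null arc.

iii) For every $\varepsilon>0$, $h$ has a faithful smoothing with parameters $(\alpha,\beta+\varepsilon)$.

If $d\le3$, they hold if and only if $h$ has no crease.

*Proof.* Lemma 3.1 shows that i) implies ii). If there is no $C^3$ null arc, Lemma 3.2 gives compact sets with $V_{L_k}(E_k)=0$, and Theorem 3.2 gives iii). Clearly iii) implies i). For the last assertion, use Corollary 3.1 in one direction, and Lemma 3.3 followed by the preceding argument in the other. □

**Corollary 3.2.** Let $d\ge2$. The $\ell_r$ norm has a faithful smoothing if and only if $1<r<\infty$. Its Moreau envelope is faithful if and only if $r=2$.

*Proof.* Corollary 3.1 excludes $r=1$ and $r=\infty$. Let $1<r<\infty$, and suppose that $(x,p)$ is a null arc. The curve $z=x/\|x\|_r$ is $C^1$, and $z_i=\operatorname{sgn}(p_i)|p_i|^{1/(r-1)}$. Since $h^*(p)=0$, formula (3.5) gives $\langle z,p'\rangle=0$. Hence

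$$\langle x',p'\rangle=\|x\|_r\sum\nolimits_iz_i'p_i'.$$

Every term is nonnegative, because $z_i$ is an increasing function of $p_i$. At some time, some index has $p_ip_i'\ne0$, and that term is positive. This contradiction shows that Theorem 3.3 applies.

For the Moreau envelope, $\nabla h_\mu(x)=p$ means $p\in\partial h(x-\mu p)$. When $p=\nabla h(x)$, this says that $x-\mu p$ is a nonnegative multiple of $x$. It holds for small $\mu$ exactly when $p$ is parallel to $x$. That is true for all $x\ne0$ exactly when $r=2$. □

The dimension bound in Theorem 3.3 is sharp.

**Example 3.1.** *There is a semialgebraic norm on $\mathbb R^4$, differentiable away from $0$, with no faithful smoothing.*

We use the symmetric moment curve $p$ of [20], together with a companion curve:

$$p(t)=(\cos t,\sin t,\cos3t,\sin3t),\qquad x(t)=\tfrac18(9\cos t,9\sin t,-\cos3t,-\sin3t).$$

With $c=\cos(s-t)$, we have $\kappa:=\langle x(t),p(s)\rangle=(3c-c^3)/2$. Therefore

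$$1-\kappa^4\ge1-\kappa^2=\tfrac14(4-c^2)\sin^4(s-t)\ge\tfrac34\sin^4(s-t).$$

The vector $p(s)-\kappa p(t)$ is Lipschitz in $s$, uniformly in $t$, and vanishes when $s-t\in\pi\mathbb Z$. Its length is thus at most $C|\sin(s-t)|$ for some $C>0$. Define

$$M(q)^4=\max_t\Big\{\langle x(t),q\rangle^4+\frac{3}{4C^4}\,\big\|q-\langle x(t),q\rangle p(t)\big\|^4\Big\}.$$

Each expression in braces is strictly convex in $q$ and is the fourth power of a norm. It is also polynomial in $(q,\cos t,\sin t)$. Hence $M$ is a strictly convex semialgebraic norm. Its dual norm $h$ is semialgebraic and differentiable on $R=\mathbb R^4\setminus\{0\}$, so $h$ has no crease.

The estimates above give $M(p(t))\le1$. Also $\langle x(t),q\rangle\le M(q)$ for all $q$, and $\langle x(t),p(t)\rangle=1$. Thus $p(t)=\nabla h(x(t))$. Finally, $\langle x',p'\rangle=(9-9)/8=0$. So $(x,p)$ is a null arc, and Lemma 3.1 applies.

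## 4. BiG-SAM for Functions with a Crease

When $h$ has a crease, solving the smoothed bi-level problem exactly can give the wrong answer. We now show that stopping early repairs this, and we determine when to stop.

**BiG-SAM** [1] [2]

**Input:** $\mu\in(0,1]$, and $x^0\in\mathbb R^d$ and $s\in(0,2/(L_\omega+\sigma)]$ independent of $\mu$. Set

$$\lambda=\frac1{L_f+\alpha/\mu},\qquad \eta=\Big(1-\frac{2s\sigma L_\omega}{\sigma+L_\omega}\Big)^{1/2},\qquad \alpha_n=\min\Big\{\frac2{n(1-\eta)},1\Big\}.$$

**General step** ($n=1,2,\dots$):

$$y^n=T(x^{n-1}),\qquad x^n=\alpha_nS(x^{n-1})+(1-\alpha_n)y^n,$$

where $T=\operatorname{prox}_{\lambda g}\circ(I-\lambda\nabla(f+h_\mu))$ and $S=I-s\nabla\omega$.

Write $v(\mu)=\min H_\mu$. The map $T$ is nonexpansive, $S$ is an $\eta$-contraction, and $x^n\to x_\mu$ for fixed $\mu$ [2]. The prox-gradient inequality [21, Lemma 2.3] gives, for all $x$ and $u$,

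$$\|T(x)-u\|^2\le\|x-u\|^2+2\lambda\big(H_\mu(u)-v(\mu)\big). \tag{4.1}$$

**Lemma 4.1.** [2, Lemmas 2 and 5, Theorem 1] There is a constant $C$, independent of $n\ge1$ and $\mu\in(0,1]$, such that

$$\|x^n\|\le C,\qquad\|x^n-y^n\|\le\frac Cn,\qquad H_\mu(y^n)-v(\mu)\le\frac C{n\mu}.$$

The uniformity holds because the bounds in [2] depend on $\mu$ only through $\lambda$ and a point of the uniformly bounded set $X_\mu$.

From now on, $N=N(\mu)$ is a positive integer, and limits are taken as $\mu\to0$.

**Proposition 4.1.** Fix a smoothing and an instance. Suppose that $N\mu\to\infty$, and that there are points $u_\mu\to x_{\rm op}$ with $N\mu\,(H_\mu(u_\mu)-v(\mu))\to0$. Then $x^N\to x_{\rm op}$.

*Proof.* Write $u=u_\mu$, $\delta=H_\mu(u)-v(\mu)$ and $a_n=\|x^n-u\|^2$. We have

$$x^n-u=\big[(1-\alpha_n)(y^n-u)+\alpha_n(S(x^{n-1})-S(u))\big]-\alpha_ns\nabla\omega(u).$$

The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, convexity and (4.1) give

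$$a_n\le\big(1-\alpha_n(1-\eta)\big)a_{n-1}+2\lambda\delta-2\alpha_ns\langle\nabla\omega(u),x^n-u\rangle. \tag{4.2}$$

Fix $\varepsilon\in(0,1)$ and put $m=\lceil\varepsilon N\rceil$. The following estimates are uniform for $m\le n\le N$. Lemma 4.1 gives

$$H(y^n)-H_{\rm opt}\le\beta\mu+C/(\varepsilon N\mu)\to0,$$

so $\operatorname{dist}(x^n,X^*)\to0$ by (2.1). The optimality condition for (OP) then gives $-\langle\nabla\omega(u),x^n-u\rangle\le o(1)$.

For small $\mu$ we have $\alpha_n(1-\eta)=2/n$, and $n\lambda\delta\le N\mu\delta/\alpha\to0$. Multiplying (4.2) by $n$ yields

$$na_n\le(n-1)a_{n-1}+o(1).$$

Summation gives $a_N\le(m/N)a_m+o(1)$. The numbers $a_m$ are bounded independently of $\varepsilon$, which is arbitrary. Hence $a_N\to0$. □

For a faithful smoothing we may take $u_\mu=x_\mu$, so $N\mu\to\infty$ alone suffices. For an arbitrary smoothing we may take $u_\mu=x_{\rm op}$, so it suffices that also $N\mu^2\to0$. This is the usual requirement that the error $\mu$ be negligible against the outer weight $\alpha_N/\lambda\asymp1/(N\mu)$; compare [22]. It excludes the scaling $N\asymp\mu^{-2}$ of [1, Theorem 3.2].

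The next result limits every algorithm that solves (Q) to accuracy $o(\mu)$.

**Proposition 4.2.** Let $h$ have a crease, and fix any smoothing. Let $\mu_k\to0$ and $0<\delta_k=o(\mu_k)$. There is an instance for which no sequence $y_k$ with $H_{\mu_k}(y_k)-v(\mu_k)=O(\delta_k)$ converges to $x_{\rm op}$.

*Proof.* Place the crease at $0$, with $h$ affine on $[-e,e]$. Write $x=\tau(x)e+x_\perp$ with $x_\perp\perp e$. Choose two subgradients at $0$, at distance $2\kappa>0$. After passing to a subsequence, one of them, $p$, satisfies $\|\nabla h_{\mu_k}(0)-p\|\ge\kappa$ for all $k$. We may also assume that the numbers $\varepsilon_k=(\delta_k/\mu_k)^{1/2}$ have sum at most $\kappa/8$.

Put $\rho_k=\kappa\mu_k/\alpha$ and $b_k=\rho_k/12$. Define two instances by $f=-\langle p,\cdot\rangle$, $\omega_\pm(x)=\frac12\|x\mp e\|^2$ and

$$g_\pm(x)=\sum_j\varepsilon_j\max\big\{0,\ \|x_\perp\|-b_j(2\mp\tau(x))\big\}\qquad\text{for }\|x\|\le\|e\|,$$

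with $g_\pm=+\infty$ outside this ball. On the ball, $g_\pm$ is convex and continuous, satisfies $0\le g_\pm(x)\le\kappa\|x\|/8$, and vanishes exactly on $[-e,e]$. So $X^*=[-e,e]$ and $x_{\rm op}=\pm e$.

Suppose that both instances have sequences $y_k^\pm\to\pm e$ with smoothed gaps at most $C\delta_k$. Comparing each point with the other and adding gives

$$(g_+-g_-)(y_k^+)+(g_--g_+)(y_k^-)\le2C\delta_k .$$

For large $k$ we have $\pm\tau(y_k^\pm)\ge\frac12$, so both differences are nonnegative term by term. If $\|(y_k^\pm)_\perp\|\ge3b_k$, the $k$-th term of the corresponding difference is at least $\varepsilon_kb_k$. Since $\varepsilon_kb_k/\delta_k\to\infty$, both transverse parts are eventually shorter than $3b_k$. The point $\bar x\in[y_k^-,y_k^+]$ with $\tau(\bar x)=0$ then satisfies $\|\bar x\|\le\rho_k/4$.

Let $G=f+h_{\mu_k}$, $\gamma=\|\nabla G(0)\|\ge\kappa$ and $z=-\rho_k\nabla G(0)/\gamma$. Convexity and the descent lemma give

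$$G(\bar x)\ge G(0)-\gamma\rho_k/4,\qquad G(z)\le G(0)-\gamma\rho_k/2 .$$

Thus $G(\bar x)-G(z)\ge\kappa\rho_k/4$. On the other hand, $z$ lies in the ball for large $k$, and near-optimality gives

$$G(\bar x)\le\max_\pm G(y_k^\pm)\le G(z)+\kappa\rho_k/8+C\delta_k .$$

Hence $\kappa\rho_k/8\le C\delta_k$, which contradicts $\delta_k=o(\mu_k)$. □

**Theorem 4.1.** Let $h$ be Lipschitz and have a crease. With the Moreau envelope, $x^{N(\mu)}\to x_{\rm op}$ for every instance and starting point if and only if

$$N(\mu)\,\mu\to\infty\qquad\text{and}\qquad\limsup_{\mu\to0}N(\mu)\,\mu^2<\infty. \tag{4.3}$$

For every other smoothing of $h$, both conditions remain necessary.

*Proof.* Assume (4.3). We use the classical joint convexity of the Moreau envelope in its argument and parameter. If $z$ attains the minimum defining $h_\nu(y)$, testing with $(1-t)x+tz$ gives

$$h_{t\nu}((1-t)x+ty)\le(1-t)h(x)+th_\nu(y),\qquad0<t\le1.$$

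Consequently,

$$H_{t\nu}((1-t)x_{\rm op}+tx_\nu)\le(1-t)H_{\rm opt}+tv(\nu). \tag{4.4}$$

So $\zeta(\mu)=(v(\mu)-H_{\rm opt})/\mu$ is nondecreasing. It is bounded below by $-\beta$, and therefore has a finite limit at $0$.

Take $t=\nu=\sqrt\mu$ and $u_\mu=(1-t)x_{\rm op}+tx_\nu$. Then $u_\mu\to x_{\rm op}$, and (4.4) gives

$$H_\mu(u_\mu)-v(\mu)\le\mu\big(\zeta(\sqrt\mu)-\zeta(\mu)\big)=o(\mu).$$

Proposition 4.1 proves sufficiency.

For necessity, fix any smoothing. Suppose that $N(\mu_k)\mu_k^2\to\infty$ along a sequence $\mu_k\to0$. Apply Proposition 4.2 with $\delta_k=1/(N(\mu_k)\mu_k)$. On the resulting instance, Lemma 4.1 shows that neither $y^N$ nor $x^N$ tends to $x_{\rm op}$.

Suppose instead that $N(\mu_k)\mu_k\le K$ along a sequence $\mu_k\to0$. Let $h$ be $\ell$-Lipschitz. Since $h_\mu\le h$ and $h_\mu$ is convex, $\|\nabla h_\mu\|\le\ell$. Take

$$f=0,\qquad g=(\ell+1)\|\cdot\|,\qquad\omega=\tfrac12\|\cdot-x^0\|^2 .$$

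Then $x_{\rm op}=0$, $S(x^0)=x^0$ and $\|T(x^0)-x^0\|\le(2\ell+1)\mu/\alpha$. By nonexpansiveness and induction, $\|x^N-x^0\|\le(2\ell+1)K/\alpha$ along the sequence. Convergence fails whenever $\|x^0\|$ exceeds this number. □

The sufficiency proof does not use the crease. So for every Lipschitz $h$ with the Moreau envelope, the choice $\mu\asymp\varepsilon$, $N\asymp\varepsilon^{-2}$ of [1] recovers $x_{\rm op}$ as $\varepsilon\to0$. When $h$ has a crease, running longer by any unbounded factor loses $x_{\rm op}$ on some instance.

## 5. Conclusion

We have determined which smoothable convex functions can be smoothed in the inner level without changing the limiting bi-level solution. For definable functions the only obstruction is a null arc, and in dimension at most three its presence implies a crease. The $\ell_1$ norm in dimension at least two has a crease, so no choice of smoothing removes its bias. For Lipschitz functions with a crease, BiG-SAM with the Moreau envelope is correct on all instances exactly in the range (4.3), and no smoothing does better.

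The faithful smoothings of Theorem 3.2 are defined through a conjugate and may be costly to evaluate. Finding inexpensive ones, for instance for the $\ell_r$ norms with $1<r<2$, is left for future work.
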